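# The Dual Approach to the ℓ₁-norm Regularized Split Feasibility Problem: Convergence for Semi-algebraic Sets and Divergence with an Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract** The *split feasibility problem* (SFP) asks for a point of a closed convex set $\mathcal C$ whose image under a matrix $A$ lies in a closed convex set $\mathcal Q$. When $\mathcal Q$ is a singleton, the dual approach of Potter and Arun solves it by accumulating residuals. In this paper, we ask whether the same iteration, a dual averaging method with constant step size, converges for the general SFP and its ℓ₁-norm regularization in finite dimensions. We prove that it does if the problem has a solution, the step size lies in $(0,2/\|A\|^2)$, and $\mathcal C$ and $\mathcal Q$ are semi-algebraic or, more generally, definable in a polynomially bounded o-minimal structure. No constraint qualification is needed. We then construct a consistent SFP in $\mathbb R^9$, defined by polynomials and the exponential function, on which the iterates accumulate on a whole circle. This happens for all such step sizes, all regularization parameters and an open set of starting points. Hence the method converges on all solvable problems definable in an o-minimal structure if and only if that structure is polynomially bounded.

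## 1 Introduction

The *split feasibility problem* (SFP) goes back to Censor and Elfving [5] and has become a standard model for constrained inverse problems. Given nonempty closed convex sets $\mathcal C\subseteq\mathbb R^n$, $\mathcal Q\subseteq\mathbb R^m$ and a nonzero matrix $A\in\mathbb R^{m\times n}$, one seeks $x^*$ with

$$x^*\in\mathcal C\quad\text{and}\quad Ax^*\in\mathcal Q. \tag{1.1}$$

Byrne's CQ algorithm [4] solves (1.1) by projected gradient steps on $f(x):=\frac12\|Ax-P_{\mathcal Q}(Ax)\|^2$. To obtain sparse solutions, He, Ling and Xu [9] developed a splitting method for the regularized model

$$\min_{x\in\mathcal C}\ F(x):=f(x)+\sigma\|x\|_1. \tag{1.2}$$

We allow any $\sigma\ge0$, so that (1.2) includes (1.1).

For $\mathcal Q=\{b\}$ and $\sigma=0$, there is also the dual approach of Potter and Arun [15]:

$$x^k=P_{\mathcal C}(A^\top w^k),\qquad w^{k+1}=w^k+\gamma(b-Ax^k).$$

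It is pointed out in [9] that the extension of this approach to (1.1) is unsettled. One possible extension applies the forward-backward method to the Fenchel dual of the minimum-norm problem. It converges under a qualification condition [6], but it evaluates $P_{\mathcal Q}$ at points shifted by the multiplier and no longer accumulates residuals. The literal extension simply replaces $b$ by the point of $\mathcal Q$ nearest to $Ax^k$:

$$x^k=P_{\mathcal C}(A^\top w^k),\qquad w^{k+1}=w^k+\gamma\big(P_{\mathcal Q}(Ax^k)-Ax^k\big). \tag{1.3}$$

This is dual averaging [13] with a constant step size, and the device of Xiao [17] adapts it to (1.2). Our question is: *for which sets $\mathcal C$ and $\mathcal Q$ do the iterates converge?*

The objective values of such methods are well understood; see, e.g., [8]. Less is known about the iterates. For consistent problems with $\mathcal C=\mathbb R^n$, their convergence follows from Lorenz, Schöpfer and Wenger [10], who allow general strongly convex kernels. With a constraint, $\{w^k\}$ may be unbounded. The usual proofs then assume that convergence of points forces the associated Bregman distance to vanish [2, 11]. This assumption already fails for (1.3) when $\mathcal C$ is a disc (Remark 3.2). Indeed, for Legendre kernels that are continuous on a compact domain, Pauwels [14] showed that Bregman's conditions confine the domain to polytopes. On the negative side, Bolte and Pauwels [3] constructed a special kernel for which mirror descent fails to converge. We know of no earlier counterexample with the Euclidean kernel or with data definable in an o-minimal structure.

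We answer the question for every o-minimal structure. Theorem 3.1 gives convergence for solvable problems when the structure is polynomially bounded. This covers second-order cone, semidefinite and $p$-norm constraints, even when the sets touch tangentially or (1.1) is inconsistent. Theorem 4.1 gives a divergent example that is definable in every other o-minimal structure. By contrast, the CQ algorithm converges for all consistent problems [4], and the Kurdyka–Łojasiewicz theory of descent methods [1] applies to all o-minimal structures alike.

Section 2 collects the notation and the facts on definable sets that we need. Section 3 states the algorithm and proves its convergence. Section 4 contains the divergent example and the resulting characterization, and Sect. 5 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The projection onto a nonempty closed convex set $\Omega$ is denoted by $P_\Omega$. For $z\in\Omega$,

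$$z=P_\Omega(y)\iff\langle y-z,\,z'-z\rangle\le0\quad\text{for all }z'\in\Omega. \tag{2.1}$$

If $\Omega$ is the closed convex hull of a set, it suffices to check (2.1) on that set.

The function $f$ is convex, and its gradient $\nabla f(x)=A^\top(Ax-P_{\mathcal Q}(Ax))$ is Lipschitz continuous with constant $L:=\|A\|^2$. Convexity and the descent lemma give

$$\langle\nabla f(x),\,z-x'\rangle\le f(z)-f(x')+\tfrac L2\|x'-x\|^2,\qquad x,x',z\in\mathbb R^n. \tag{2.2}$$

**Definition 2.1** An *o-minimal structure* is a sequence of Boolean algebras $\mathfrak S_n$ of subsets of $\mathbb R^n$ that contains all semi-algebraic sets, is closed under Cartesian products and coordinate projections, and in which $\mathfrak S_1$ consists of the finite unions of points and intervals. Its members, and the maps whose graphs are members, are called *definable*.

**Definition 2.2** An o-minimal structure is *polynomially bounded* if every definable $g:\mathbb R\to\mathbb R$ satisfies $g(s)=O(s^N)$ as $s\to+\infty$ for some $N$.

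We use two standard facts [7]. First, sets described by first-order formulas in definable sets are definable. In particular, $f$ is definable when $\mathcal Q$ is, and convex hulls of definable sets are definable by Carathéodory's theorem. Second, every definable family of nonempty sets has a definable selection.

The semi-algebraic sets form a polynomially bounded structure. So does the structure generated by the globally subanalytic sets and all real powers [7]. The structure $\mathbb R_{\exp}$ generated by the exponential function is o-minimal [16] but not polynomially bounded.

**Lemma 2.1** (Miller [12]) *Consider an o-minimal structure.*

(i) *If it is polynomially bounded, then every definable $g:(0,\varepsilon_0)\to\mathbb R$ either vanishes for all small $\varepsilon$ or satisfies $g(\varepsilon)\sim c\,\varepsilon^p$ as $\varepsilon\downarrow0$, for some $c\ne0$ and $p\in\mathbb R$.*

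(ii) *Otherwise, the exponential function is definable in it.*

## 3 Algorithm and Its Convergence Analysis

### 3.1 Algorithm

We state the method with a *kernel* $\omega$, that is, a continuous and $1$-strongly convex function on $\mathcal C$. The basic choice is the Euclidean kernel $\omega=\frac12\|\cdot\|^2$. The kernel is never required to be definable.

> **Algorithm 1** (Dual approach to (1.2))
>
> 1: Choose $\gamma\in(0,2/\|A\|^2)$ and $w^0\in\mathbb R^m$.
>
> 2: **for** $k=0,1,2,\dots$ **do**
>
> 3: Let $x^k$ be the minimizer over $\mathcal C$ of
> $$\Phi_k(x):=\omega(x)+k\gamma\sigma\|x\|_1-\langle A^\top w^k,x\rangle.$$
>
> 4: Set $w^{k+1}=w^k+\gamma\big(P_{\mathcal Q}(Ax^k)-Ax^k\big)$.
>
> 5: **end for**

*Remark 3.1* With the Euclidean kernel and $\sigma=0$, Algorithm 1 is (1.3). If $\sigma>0$ and $\mathcal C$ is a box, as in the experiments of [9], then $x^k$ is obtained by soft-thresholding $A^\top w^k$ at level $k\gamma\sigma$ and clipping. The choice $\sigma=0$, $\omega=\frac12\|\cdot\|^2+\mu\|\cdot\|_1$ gives a constrained linearized Bregman iteration; cf. [10].

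As usual, progress is measured by the Bregman-type distance

$$D_k(x):=\Phi_k(x)-\Phi_k(x^k)\ge\tfrac12\|x-x^k\|^2,\qquad x\in\mathcal C. \tag{3.1}$$

*Remark 3.2* Inequality (3.1) has no converse. Take the Euclidean kernel, $\sigma=0$, $A=I$, and let $\mathcal C$ be the unit disc. The vectors $w^k=k^2(\cos\frac1k,\sin\frac1k)$ project to points converging to $z=(1,0)$, yet $D_k(z)=k^2(1-\cos\frac1k)\to\frac12$. A convergence proof must therefore use how $w^k$ is generated.

### 3.2 Convergence Analysis

We assume that the solution set $S$ of (1.2) is nonempty, which is automatic if $\sigma>0$. Let $F^*$ be the optimal value and put $\delta_k:=F(x^k)-F^*$. The first lemma is the standard estimate for dual averaging.

**Lemma 3.1** *The sequence $\{x^k\}$ is bounded, $\sum_k\delta_k<\infty$, $k\delta_k\to0$, and $\{D_k(z)\}$ converges for each $z\in S$. Moreover, there is a constant $c_0$ such that*

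$$0\le D_k(x)\le D_0(x)+k\gamma\,(F(x)-F^*)+c_0,\qquad x\in\mathcal C,\ k\ge0. \tag{3.2}$$

*Proof* Let $\Delta_k:=\|x^{k+1}-x^k\|$. Since $\Phi_{k+1}(x)=\Phi_k(x)+\gamma\sigma\|x\|_1+\gamma\langle\nabla f(x^k),x\rangle$, we have

$$D_{k+1}(x)=D_k(x)-D_k(x^{k+1})+\gamma\sigma(\|x\|_1-\|x^{k+1}\|_1)+\gamma\langle\nabla f(x^k),x-x^{k+1}\rangle.$$

By (2.2) and (3.1),

$$D_{k+1}(x)\le D_k(x)+\gamma\big(F(x)-F(x^{k+1})\big)+\tfrac{\gamma L-1}{2}\Delta_k^2. \tag{3.3}$$

Taking $x=x^k$ and using (3.1) gives $(1-\gamma L/2)\Delta_k^2\le\gamma(\delta_k-\delta_{k+1})$. Thus $\{\delta_k\}$ is nonincreasing and $c_0:=\sum_k\Delta_k^2<\infty$. Summing (3.3) yields (3.2).

For $z\in S$, (3.3) gives $D_{k+1}(z)+\gamma\delta_{k+1}\le D_k(z)+\Delta_k^2$. Hence $\{D_k(z)\}$ converges and $\sum_k\delta_k<\infty$. Monotonicity then gives $k\delta_k\to0$, and (3.1) gives boundedness. □

By (3.2), $D_k$ stays bounded on bounded parts of the sublevel set of height $1/k$, whereas $x^k$ lies at height $o(1/k)$. The next lemma exploits this gap. It says that sublevel sets shrink uniformly in all directions transverse to the solution set, however different their widths in these directions may be.

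**Lemma 3.2** *Let $\{K_\varepsilon\}_{0\le\varepsilon\le1}$ be an increasing family of nonempty compact subsets of $\mathbb R^N$ with $K_0=\bigcap_{\varepsilon>0}K_\varepsilon$, definable in a polynomially bounded o-minimal structure. Let $P$ be the projection onto the affine hull of $K_0$, and put*

$$N_\varepsilon(u):=\max_{y\in K_\varepsilon}|\langle u,y-Py\rangle|.$$

*If $0<\varepsilon_k\to0$, $0\le\varepsilon_k'=o(\varepsilon_k)$ and $\sup_kN_{\varepsilon_k}(u^k)<\infty$, then $N_{\varepsilon_k'}(u^k)\to0$.*

*Proof* Since $N_0=0$, we may assume $\varepsilon_k'>0$. The compact sets $T_\varepsilon:=\{y-Py:y\in K_\varepsilon\}$ decrease to $\{0\}$ as $\varepsilon\downarrow0$. For small $\varepsilon>0$ they span a fixed subspace, of dimension $d$ say. If $d=0$ there is nothing to prove.

We first reduce to a curve, by Auerbach's maximal volume argument. Select, definably in $\varepsilon$, vectors $v_1(\varepsilon),\dots,v_d(\varepsilon)\in T_\varepsilon$ that span a parallelepiped of maximal volume. By Cramer's rule, every element of $T_\varepsilon$ is a combination of them with coefficients in $[-1,1]$. So it suffices to prove $\langle u^k,v(\varepsilon_k')\rangle\to0$ for each of the curves $v=v_i$.

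Consider the finite-dimensional space of germs at $0^+$ of the functions $\varepsilon\mapsto\langle u,v(\varepsilon)\rangle$, $u\in\mathbb R^N$. If it is trivial, then $v$ vanishes near $0$ and we are done. Otherwise, by Lemma 2.1(i), each nonzero germ is asymptotic to some $c\,\varepsilon^p$, and $p>0$ because $v(\varepsilon)\to0$. Germs with distinct exponents are linearly independent, so only finitely many exponents $0<p_1<\dots<p_J$ occur.

Choose germs $g_j\sim\varepsilon^{p_j}$ in the space. They span it, because subtracting a suitable multiple of $g_j$ from a germ of exponent $p_j$ either annihilates the germ or raises its exponent. Hence there are fixed vectors $b_j$ with $v(\varepsilon)=\sum_jg_j(\varepsilon)b_j$ for all small $\varepsilon$. Setting $c_{kj}:=\langle u^k,b_j\rangle\varepsilon_k^{p_j}$, we obtain

$$\langle u^k,v(\varepsilon)\rangle=\sum_{j=1}^Jc_{kj}\,\frac{g_j(\varepsilon)}{\varepsilon_k^{p_j}}. \tag{3.4}$$

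Take $\varepsilon=2^{-l}\varepsilon_k$ for $l=0,\dots,J-1$. The left-hand sides are bounded in $k$, since $v(\varepsilon)\in T_{\varepsilon_k}$. The matrix of this linear system tends to the invertible Vandermonde matrix $(2^{-lp_j})_{l,j}$. Thus the $c_{kj}$ are bounded. Finally, (3.4) at $\varepsilon=\varepsilon_k'$ gives $\langle u^k,v(\varepsilon_k')\rangle=O\big((\varepsilon_k'/\varepsilon_k)^{p_1}\big)\to0$. □

**Theorem 3.1** *Suppose that (1.2) has a solution and that one of the following holds:*

(i) *$\mathcal C$ and $\mathcal Q$ are definable in a polynomially bounded o-minimal structure;*

(ii) *$\sigma=0$, (1.1) is consistent, and on each bounded subset of $\mathcal C$ one has $\operatorname{dist}(x,S)\le c\operatorname{dist}(Ax,\mathcal Q)$ for some $c$.*

*Then, for every kernel, every $\gamma\in(0,2/\|A\|^2)$ and every $w^0$, the sequence $\{x^k\}$ of Algorithm 1 converges to a solution $z$ of (1.2), and $D_k(z)\to0$.*

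*Proof* Fix $R>\sup_k\|x^k\|$ and a cluster point $z$ of $\{x^k\}$. By Lemma 3.1, $z\in S$. Write $\hat x:=(x,\sigma\|x\|_1)\in\mathbb R^{n+1}$ and

$$K_\varepsilon:=\{\hat x:\ x\in\mathcal C,\ \|x\|\le R,\ F(x)\le F^*+\varepsilon\}.$$

Let $P$ be the projection onto the affine hull of $K_0$. The affine functions

$$\ell_k(x,s):=k\gamma s-\langle A^\top w^k,x\rangle-\Phi_k(x^k)$$

satisfy $D_k(x)=\omega(x)+\ell_k(\hat x)$. By (3.2), $\sup_{k\ge1}\max_{K_{1/k}}|\ell_k|<\infty$.

In particular, the $\ell_k$ are uniformly bounded on $K_0$, which contains an affine basis of its affine hull. Hence the functions $\ell_k\circ P$ are uniformly Lipschitz and uniformly bounded on $K_1$. We claim that

$$\ell_k(\hat x^k)-\ell_k(P\hat x^k)\to0. \tag{3.5}$$

In case (i), let $u^k$ be the gradient of $\ell_k$. The bounds above give $\sup_kN_{1/k}(u^k)<\infty$. Since $\hat x^k\in K_{\delta_k}$ and $\delta_k=o(1/k)$, Lemma 3.2 gives (3.5).

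In case (ii), $\delta_k=\frac12\operatorname{dist}(Ax^k,\mathcal Q)^2$ is summable, so $\|w^k\|=O(\sqrt k)$ by the Cauchy–Schwarz inequality. Since $S$ is convex and $\|z\|<R$, the affine hull of $K_0$ contains $S\times\{0\}$. Thus $\hat x^k-P\hat x^k$ has last coordinate zero and norm at most $\operatorname{dist}(x^k,S)=o(k^{-1/2})$. This again gives (3.5).

As $D_k(x^k)=0$ and $P\hat z=\hat z$, we can write

$$D_k(z)=\big[\omega(z)-\omega(x^k)\big]+\big[\ell_k(P\hat z)-\ell_k(P\hat x^k)\big]+\big[\ell_k(P\hat x^k)-\ell_k(\hat x^k)\big].$$

All three brackets tend to zero along a subsequence on which $x^k\to z$. Since $\{D_k(z)\}$ converges, its limit is zero, and (3.1) gives $x^k\to z$. □

*Remark 3.3* If $\sigma=0$, $\mathcal Q=\{b\}$ and (1.1) is consistent, then $D_k-\omega$ is constant on $S$. So $z$ minimizes $\omega$ over $S$, as in [15]. This selection property does not extend to general $\mathcal Q$. For $\mathcal C=\mathbb R$, $\mathcal Q=[1,\infty)$, $A=1$, $\gamma=3/2$ and $w^0=0$, iteration (1.3) stops at $3/2$.

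*Remark 3.4* Case (i) uses only that $f$ is convex and definable with an $L$-Lipschitz gradient, and that $y^k=A^\top w^k$ obeys $y^{k+1}=y^k-\gamma\nabla f(x^k)$. It therefore holds for dual averaging with $\gamma<2/L$ and any such $f$. An example is the von Neumann entropy kernel on the set of density matrices, with a semi-algebraic $f$.

## 4 A Divergent Example

Throughout this section the kernel is Euclidean. The sets $\mathcal C$ and $\mathcal Q$ will be convex hulls of two surfaces of revolution, at distance $e^{-1/a}$ from each other at scale $a$. The iterates stay on the first surface and turn by a roughly constant angle each time $a$ is halved.

### 4.1 Construction

Let $E:=\mathbb R^2\times\mathbb C^2$, with the real inner product $\operatorname{Re}(\zeta\overline{\zeta'})$ on each complex factor. Identify $\mathbb R^7=E\times\mathbb R$ and $\mathbb R^9=\mathbb C\times E\times\mathbb R$. Let $A:\mathbb R^9\to\mathbb R^7$ delete the first factor, so that $\|A\|=1$. Put

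$$p(a,\theta):=(a,\ a^2,\ ae^{i\theta},\ a^2e^{i\theta})\in E.$$

It is convenient to describe vectors of $E$ by their values on this surface. Let $\mathcal E$ be the six-dimensional real space of functions

$$H(v,\varphi)=c_1v+c_2v^2+\operatorname{Re}\big[(c_3v+c_4v^2)e^{-i\varphi}\big],\qquad c_1,c_2\in\mathbb R,\ c_3,c_4\in\mathbb C.$$

For $a>0$, the vector $[H]_{a,\theta}:=(c_1/a,\ c_2/a^2,\ c_3e^{i\theta}/a,\ c_4e^{i\theta}/a^2)$ is the unique element of $E$ with

$$\big\langle[H]_{a,\theta},\,p(av,\theta+\varphi)\big\rangle=H(v,\varphi)\quad\text{for all }v,\varphi. \tag{4.1}$$

We always abbreviate

$$t:=v-1,\qquad\chi:=1-\cos\varphi.$$

For $W=(B,\xi)\in\mathbb R\times\mathbb R^3$, with $\xi=(r,\kappa_1,\kappa_2)$ and $\kappa:=\kappa_1+i\kappa_2$, define two elements of $\mathcal E$:

$$H_W:=B(1-t^2)+v\operatorname{Re}\big[(r+\kappa t)(e^{-i\varphi}-1)\big],$$

$$\begin{aligned}G&:=-15vt+v\operatorname{Re}\big[(-1+(-3+4i)t)(e^{-i\varphi}-1)\big]\\&\phantom{:}=v\big[\chi-t(12+3\cos\varphi-4\sin\varphi)\big].\end{aligned}$$

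Let $\xi^*:=(1,-2,1)$, $W^*:=(8,\xi^*)$ and $\mathcal W_\delta:=\{W:|B-8|\le\delta,\ \|\xi-\xi^*\|\le\delta\}$.

Let $\bar a\in(0,1)$ be a small constant to be fixed below, and let $\psi(a):=e^{-1/a}$. For $0<a\le\bar a$, set

$$\begin{aligned}X(a,\theta)&:=\Big(\sqrt{\tfrac14-2a^2-2a^4}\;e^{i\theta},\ p(a,\theta),\ 0\Big)\in\mathbb R^9,\\ g(a,\theta)&:=\psi(a)\Big[4(1-t^2)-\frac{G}{15a}\Big]_{a,\theta}\in E,\\ \nu(a,\theta)&:=\Big(g(a,\theta),\ \sqrt{1-\|g(a,\theta)\|^2}\Big)\in\mathbb R^7,\\ q(a,\theta)&:=AX(a,\theta)-\psi(a)\,\nu(a,\theta).\end{aligned}$$

Each entry of $g$ is $\psi(a)$ times a polynomial in $1/a$, possibly multiplied by $e^{i\theta}$. So $g$ and its first derivatives tend to zero uniformly as $a\downarrow0$, and the unit vector $\nu$ is well defined for small $\bar a$. Extend $X$ and $q$ continuously by $X(0,\theta)=(\frac12e^{i\theta},0,0)$ and $q(0,\theta)=0$. Define

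$$\mathcal C:=\operatorname{conv}\{X(a,\theta):0\le a\le\bar a,\ \theta\in\mathbb R\},\qquad\mathcal Q:=\operatorname{conv}\{q(a,\theta):0\le a\le\bar a,\ \theta\in\mathbb R\}.$$

Both sets are compact and convex. Since $\theta$ enters only through the point $e^{i\theta}$ of the unit circle, $\mathcal C$ is semi-algebraic and $\mathcal Q$ is definable in $\mathbb R_{\exp}$. Every point $X(0,\theta)$ solves (1.1).

We now compute the two projections.

**Lemma 4.1** *There is $\delta>0$ such that, for all sufficiently small $\bar a$,*

$$P_{\mathcal C}\big(A^\top([H_W]_{a,\theta},\eta)\big)=X(a,\theta)$$

*whenever $W\in\mathcal W_\delta$, $0<a\le\bar a$ and $\theta,\eta\in\mathbb R$.*

*Proof* Put

$$\Gamma_W:=H_W(1,0)-H_W(v,\varphi)=Bt^2+v(r+\kappa_1t)\chi-\kappa_2vt\sin\varphi.$$

Since $\chi^2+\sin^2\varphi=2\chi$, we have $|\chi+\sin\varphi|\le2\sqrt\chi$. Therefore

$$\Gamma_{W^*}=8t^2+\chi-t(\chi+\sin\varphi)-t^2(2\chi+\sin\varphi)\ge3t^2+\chi-2|t|\sqrt\chi\ge t^2+\tfrac12\chi.$$

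Each of $t^2$, $v\chi$, $vt\chi$ and $vt\sin\varphi$ is bounded in modulus by an absolute constant times $t^2+\chi$. Hence, for small $\delta$, we have $\Gamma_W\ge\frac14(t^2+\chi)$ for all $W\in\mathcal W_\delta$ and all $v,\varphi$.

Let $X=X(a,\theta)$ and $X'=X(av,\theta+\varphi)$ with $0\le av\le\bar a$. Both have norm $\frac12$, and $\|\partial_aX\|\le2$ for small $\bar a$. So

$$\|X'-X\|^2\le\|X(av,0)-X(a,0)\|^2+\tfrac12\chi\le4a^2t^2+\tfrac12\chi\le\tfrac12(t^2+\chi).$$

With $y=A^\top([H_W]_{a,\theta},\eta)$, identity (4.1) and $\|X\|=\|X'\|$ give

$$\langle y-X,X'-X\rangle=-\Gamma_W+\tfrac12\|X'-X\|^2\le0.$$

The claim follows from (2.1). □

**Lemma 4.2** *For all sufficiently small $\bar a$, we have $P_{\mathcal Q}(AX(a,\theta))=q(a,\theta)$ for $0<a\le\bar a$ and all $\theta$.*

*Proof* Let primes denote values at $(av,\theta+\varphi)$, where $0<av\le\bar a$ and $|\varphi|\le\pi$. By (2.1), we must show $\langle\nu,q'-q\rangle\le0$. Using (4.1), $G(1,0)=0$ and $\psi(av)/\psi(a)=e^{t/(av)}$, this inequality divided by $\psi(a)$ reads

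$$1+\frac{\Xi}{a}-4t^2\le e^{t/(av)}\langle\nu,\nu'\rangle, \tag{4.2}$$

where

$$\Xi:=-\frac G{15}=\frac v{15}\big[t\,m(\varphi)-\chi\big],\qquad m(\varphi):=12+3\cos\varphi-4\sin\varphi\in[7,17].$$

For small $\bar a$, both partial derivatives of $\nu$ have norm at most $1/10$, so $\|\nu-\nu'\|\le(a|t|+|\varphi|)/10$. Since $\varphi^2\le5\chi$, this gives $\|\nu-\nu'\|^2\le\min\{1,t^2+\chi\}$. Consequently,

$$\langle\nu,\nu'\rangle=1-\tfrac12\|\nu-\nu'\|^2\ge\max\big\{\tfrac12,\ e^{-t^2-\chi}\big\}. \tag{4.3}$$

*Case 1: $t\le-1/50$.* Here $\Xi\le7vt/15\le0$. If $t\le-1/2$, the left side of (4.2) is at most $1-4t^2\le0$. Otherwise $\Xi\le-7/1500$, and the left side is negative for small $\bar a$. The right side is positive.

*Case 2: $t\ge1/50$.* As $v\le1/a$, the left side is at most $1+2a^{-3}$. The right side is at least $\frac12e^{1/(51a)}$, which is larger for small $\bar a$.

*Case 3: $|t|<1/50$.* Since $|m(\varphi)-15|\le5\sqrt{2\chi}$, we have $t\,m(\varphi)-\chi\le15t+25t^2-\chi/2$. Hence $\Xi\le t+3t^2-\chi/32$. Put

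$$s:=\frac{t-3t^2}{a}-\chi.$$

By (4.3) and $t/v\ge t-2t^2$, the right side of (4.2) is at least $e^s$. For $\bar a\le1/72$, the left side is at most

$$1+s+\frac{6t^2-\chi/64}{a}.$$

If $\chi\ge384t^2$, then $e^s\ge1+s$ finishes the proof. Otherwise $|s|\ge(|t|-3t^2-384at^2)/a\ge|t|/(2a)$. The elementary inequality $e^s-1-s\ge\frac13\min\{s^2,|s|\}$ then gives

$$e^s-1-s\ge\min\Big\{\frac{t^2}{12a^2},\ \frac{|t|}{6a}\Big\}\ge\frac{6t^2}{a}.$$

This proves (4.2) in all cases. □

### 4.2 Behavior of the Iterates

The next lemma shows that the shape $W$ of the dual iterate stays near $W^*$, while its scale $a$ and angle $\theta$ keep moving.

**Lemma 4.3** *The constants $\delta$ and $\bar a$ can be chosen so that the following holds for all $\gamma\in(0,2)$. Start (1.3) from $w^0=([H_{W_0}]_{a_0,\theta_0},\eta_0)$ with*

$$0<a_0\le\bar a,\qquad|B_0-8|\le\bar a,\qquad\|\xi_0-\xi^*\|\le\delta.$$

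*Then $x^k=X(a_k,\theta_k)$, where $a_k\to0$, $\theta_k\to-\infty$ and $\theta_{k+1}-\theta_k\to0$. These starting points include a neighborhood of $\bar w:=([H_{W^*}]_{\bar a/2,\,0},0)$.*

*Proof* *Step 1: local coordinates.* Define $\Psi:\mathbb R^6\to\mathcal E$ by $\Psi(\alpha,\beta,W)(v,\varphi):=H_W(e^\alpha v,\varphi+\beta)$. By (4.1),

$$[\Psi(\alpha,\beta,W)]_{a,\theta}=[H_W]_{ae^{-\alpha},\,\theta-\beta}. \tag{4.4}$$

An element of $\mathcal E$ is determined by its restriction to $\varphi=0$ and its complex coefficient $c_3v+c_4v^2$. For the derivative of $\Psi$ at $(0,0,W)$ in a direction $(\dot\alpha,\dot\beta,\dot W)$, these are, respectively,

$$\dot B(1-t^2)-(2B\dot\alpha-\kappa_2\dot\beta)\,vt$$

and

$$v\Big[\dot r+\dot\alpha(r+\kappa)-i\dot\beta r+t\big(\dot\kappa+(2\dot\alpha-i\dot\beta)\kappa\big)\Big].$$

Put $\lambda:=(2B-\kappa_2^2/r)/15$, which equals $1$ at $W^*$. If the derivative vanishes, then $2B\dot\alpha=\kappa_2\dot\beta$ and $\kappa_2\dot\alpha=r\dot\beta$. Near $W^*$ this forces $\dot\alpha=\dot\beta=0$, and then $\dot W=0$. So $\Psi$ is a smooth diffeomorphism near $(0,0,W^*)$. Together with (4.4), this proves the last assertion of the lemma.

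Equating the derivative to $G$ instead, we find

$$\dot\alpha=\frac1\lambda,\quad\dot\beta=\frac{\kappa_2}{r\lambda},\quad\dot B=0,\quad\dot\xi=V(B,\xi):=\frac1\lambda\begin{pmatrix}-\lambda-r-\kappa_1\\-3\lambda-2\kappa_1-\kappa_2^2/r\\4\lambda-2\kappa_2+\kappa_1\kappa_2/r\end{pmatrix}. \tag{4.5}$$

*Step 2: stability.* At $W^*$ we have $\dot\alpha=\dot\beta=1$, $V=0$ and

$$15\,\partial_\xi V(W^*)=\begin{pmatrix}-16&-15&2\\12&-30&-24\\34&15&-68\end{pmatrix}.$$

The quadratic form of this matrix is

$$-16u_1^2-30u_2^2-68u_3^2-3u_1u_2+36u_1u_3-9u_2u_3\le-5\|u\|^2,$$

where we used $36u_1u_3\le9u_1^2+36u_3^2$ and $2|u_iu_j|\le u_i^2+u_j^2$. We can therefore fix $\delta$, independently of $\bar a$, such that Lemma 4.1 holds, the set $\{(0,0)\}\times\mathcal W_\delta$ lies in the open domain of the diffeomorphism, and on $\mathcal W_\delta$

$$\dot\alpha,\dot\beta\in[\tfrac34,\tfrac54],\qquad\langle\xi-\xi^*,V(8,\xi)\rangle\le-\tfrac14\|\xi-\xi^*\|^2. \tag{4.6}$$

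All constants below are independent of $\bar a$, $\gamma$ and $k$.

*Step 3: one iteration.* Suppose that $w^k=([H_{W_k}]_{a_k,\theta_k},\eta_k)$ with $W_k\in\mathcal W_\delta$ and $0<a_k\le\bar a$. By Lemmas 4.1 and 4.2, $x^k=X(a_k,\theta_k)$ and $w^{k+1}=w^k-\gamma\psi(a_k)\nu(a_k,\theta_k)$. The $E$-component of $w^{k+1}$ is thus

$$\big[H_{W_k}+h_kG-60a_kh_k(1-t^2)\big]_{a_k,\theta_k},\qquad h_k:=\frac{\gamma\,\psi(a_k)^2}{15a_k}.$$

For small $\bar a$ we have $h_k\le a_k$. Expanding $\Psi^{-1}$ to first order and using (4.4) and (4.5), this component equals $[H_{W_{k+1}}]_{a_{k+1},\theta_{k+1}}$ with

$$\begin{aligned}\log(a_k/a_{k+1})&=h_k\dot\alpha+O(a_kh_k),&B_{k+1}&=B_k+O(a_kh_k),\\ \theta_k-\theta_{k+1}&=h_k\dot\beta+O(a_kh_k),&\xi_{k+1}&=\xi_k+h_kV(B_k,\xi_k)+O(a_kh_k).\end{aligned}$$

For small $\bar a$, (4.6) now gives

$$\log(a_k/a_{k+1})\in[h_k/2,\,2h_k],\qquad\theta_k-\theta_{k+1}\in[h_k/2,\,2h_k]. \tag{4.7}$$

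*Step 4: induction.* Assume that Step 3 applies at all indices up to $k$. By (4.7), $a_j-a_{j+1}\ge a_jh_j/4$, so $|B_{j+1}-B_j|\le c\,(a_j-a_{j+1})$ for $j\le k$ and some constant $c$. Summing gives $|B_j-8|\le(1+c)\bar a$ for $j\le k+1$.

Hence $V(B_k,\xi_k)=V(8,\xi_k)+O(\bar a)$. Also $\|V(8,\xi)\|=O(\|\xi-\xi^*\|)$. So (4.6) yields, for small $\bar a$ and some constant $c'$,

$$\|\xi_{k+1}-\xi^*\|\le(1-h_k/5)\|\xi_k-\xi^*\|+c'\bar a\,h_k.$$

If $(1+c)\bar a\le\delta$ and $5c'\bar a\le\delta$, then $W_{k+1}\in\mathcal W_\delta$. Thus Step 3 applies for all $k$.

The sequence $\{a_k\}$ decreases. Its limit is zero, since otherwise $h_k$ would stay bounded away from zero, contradicting (4.7). Therefore $h_k\to0$, and $\sum_kh_k=\infty$ by the first part of (4.7). The second part gives the assertions on $\theta_k$. □

**Theorem 4.1** *There are a matrix $A\in\mathbb R^{7\times9}$ with $\|A\|=1$, a compact convex semi-algebraic set $\mathcal C\subset\mathbb R^9$, a compact convex set $\mathcal Q\subset\mathbb R^7$ definable in $\mathbb R_{\exp}$, and a neighborhood $\mathcal U$ of $0\in\mathbb R^7$ with the following properties. Problem (1.1) is consistent. For all $\gamma\in(0,2)$, $\sigma\ge0$ and $w^0\in\mathcal U$, the cluster points of the sequence $\{x^k\}$ of Algorithm 1 with the Euclidean kernel form a circle of radius $1/2$.*

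*Proof* For $\sigma=0$ and $w^0$ near $\bar w$, Lemma 4.3 shows that the cluster set is $\{X(0,\theta):\theta\in\mathbb R\}$. It remains to move $\bar w$ to the origin and to allow $\sigma>0$.

Let $\mathbf e$ be the last unit vector of $\mathbb R^9$. It is orthogonal to $\mathcal C$ and to $A^\top\bar w$. For $M>0$, put $d:=M\mathbf e-A^\top\bar w$, $\mathcal C':=\mathcal C+d$ and $\mathcal Q':=\mathcal Q+Ad$. Then

$$P_{\mathcal C'}(A^\top w)=d+P_{\mathcal C}\big(A^\top(w+\bar w)\big),$$

and the residuals are unchanged by the translation. So (1.3) for $(\mathcal C',\mathcal Q')$ started at $w^0$ is a translate of (1.3) for $(\mathcal C,\mathcal Q)$ started at $w^0+\bar w$.

Finally, pass to orthonormal coordinates of $\mathbb R^9$ in which $\mathbf e=(\frac13,\dots,\frac13)$. This does not affect (1.3). For large $M$, the set $\mathcal C'$ lies in the positive orthant, and $\|x\|_1=3\langle\mathbf e,x\rangle=3M$ on it. Hence Algorithm 1 coincides with (1.3) for every $\sigma\ge0$. □

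*Remark 4.1* By (4.7), $1/a_{k+1}-1/a_k$ is of order $a_k^{-2}e^{-2/a_k}$ for fixed $\gamma$. So $1/a_k$ is of order $\log k$ and $|\theta_k|$ is of order $\log\log k$. The divergence is thus stable under changes of $w^0$ and $\gamma$, but too slow to be seen numerically.

**Theorem 4.2** *For an o-minimal structure, the following are equivalent:*

(i) *The structure is polynomially bounded.*

(ii) *For all $n$, $m$, $A$, $\sigma\ge0$ and all definable $\mathcal C$, $\mathcal Q$ for which (1.2) has a solution, the sequence $\{x^k\}$ of Algorithm 1 with the Euclidean kernel converges for every $\gamma\in(0,2/\|A\|^2)$ and every $w^0$.*

*Proof* Theorem 3.1 shows that (i) implies (ii). If (i) fails, the exponential function is definable by Lemma 2.1(ii). The sets of Theorem 4.1 are then definable, so (ii) fails. □

## 5 Conclusions

We have studied the literal extension of the Potter–Arun iteration to the SFP and its ℓ₁-norm regularization in finite dimensions. For solvable problems and step sizes in $(0,2/\|A\|^2)$, its iterates converge without any constraint qualification when the sets are definable in a polynomially bounded o-minimal structure. In every other o-minimal structure they can circle forever, even when $\mathcal C$ is semi-algebraic.

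Three questions remain open. We have not proved a rate for $\|x^k-z\|$ in the semi-algebraic case. We do not know the smallest dimension in which a definable counterexample exists. We also do not know whether divergence can occur for sets representable by exponential and semidefinite cones alone.
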